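# THE EMPIRICAL RENEWAL FUNCTION: EXACT MOMENT CONDITIONS AND CONVERGENCE WITHOUT WEIGHTS

Claude

*Autonomous unpublished manuscript*

Consider a random walk whose step $X$ has a finite positive mean and whose renewal function is finite. We show that the empirical renewal function is strongly consistent, and that it is asymptotically normal in the weighted supremum norm of Grübel and Pitts (1993) if and only if $E(X^+)^2+E(X^-)^4<\infty$. If the step distribution is arithmetic or satisfies a weak form of Cramér's condition, then the weight can be dropped once the linear term is split off, and this stronger limit theorem holds if and only if $EX^4<\infty$. For nondegenerate steps, bootstrap confidence regions are asymptotically correct under the same conditions.

*AMS subject classifications.* Primary 60K05; secondary 62G05, 62G20, 60F17.
*Key words and phrases.* Renewal functions, nonparametric estimation, functional central limit theorems, necessary and sufficient conditions, bootstrap.

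## 1. Introduction

A part that is replaced whenever it fails creates a demand for spares, and the expected demand up to time $t$ is the value of a renewal function. More generally, let $X,X_1,X_2,\dots$ be independent real random variables with common distribution function $F$ and partial sums $S_0=0,S_1,S_2,\dots$. The renewal function is
$$U(t)=\sum_{k=0}^\infty \mathbb P(S_k\le t).$$
Lifetimes are nonnegative, but in sequential analysis and queueing the steps take both signs. If $F$ is unknown, we may replace it by the empirical distribution function of $X_1,\dots,X_n$. This gives the empirical renewal function $\hat U_n$.

Grübel and Pitts (1993) analyzed $\hat U_n$ on the whole real line, in the supremum norm with weight $1/(1+t^+)$. For steps with positive mean they proved consistency if $E|X|^\beta<\infty$ for some $\beta>2$. They proved asymptotic normality and validity of the bootstrap if this holds for some $\beta>4$. Other related work is discussed in subsection 4.3.

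In the present paper we assume a finite positive mean and a finite renewal function, and we improve both the hypothesis and the conclusion of their central limit theorem.

First, we find the exact condition: the right tail needs two moments and the left tail four. For lifetimes, a finite variance is therefore necessary and sufficient. The fourth moment of the negative part is needed even for root-$n$ consistency at a single point.

Second, if $F$ is arithmetic or satisfies a weak Cramér condition, we show that the weight serves only to absorb the error in the slope of $U$. The rest of the error is asymptotically Gaussian in the unweighted supremum norm exactly when $EX^4<\infty$. This gives simultaneous confidence intervals for the expected numbers of renewals in time windows, with widths that do not depend on where the window lies.

The asymmetry between the tails has a simple explanation. A step of size $-y$ occurring with frequency $1/n$ sends the walk far to the left, and changes $U(t)$ by an amount of order $y^2/n$. A step of size $+y$ changes $U(t)/(1+t)$ by an amount of order at most $y/n$. To reach the exact conditions, we write the estimation error as the empirical process evaluated at a random function. We then show that these functions stay in a fixed Donsker class.

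Section 2 states the results and Section 3 contains the proofs. Section 4 comments on the assumptions and on the literature.

## 2. Main results

Let $P$ be the law of $X$ and $\varphi$ its characteristic function. We assume throughout that
$$E|X|<\infty,\qquad \mu:=EX>0,\qquad E(X^-)^2<\infty. \tag{2.1}$$
Given the first two conditions, the third is equivalent to the finiteness of $U$ [Janson (1986), Theorem 1]. Let $\hat P_n$, $\hat F_n$ and $\bar X_n$ be the empirical law, distribution function and mean. We put $\hat U_n=\sum_{k\ge0}\hat F_n^{\star k}$ if $\bar X_n>0$, and $\hat U_n\equiv0$ otherwise.

We use two function spaces. With $\rho(t)=1+t^+$, the space $D_{0,-1}$ of Grübel and Pitts consists of the cadlag functions $f$ for which $f/\rho$ has finite limits at $\pm\infty$. Its norm is $\|f\|_{0,-1}=\|f/\rho\|_\infty$. The space $D_*$ consists of the functions
$$f(t)=at^++b(t),\qquad a\in\mathbb R,\quad b\text{ bounded and cadlag},$$
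with norm $\|f\|_*=|a|+\|b\|_\infty$. We put $\|f\|_*=\infty$ for $f\notin D_*$. Clearly $\|f\|_{0,-1}\le\|f\|_*$. If $\bar X_n>0$ and
$$R(t)=U(t)-t^+/\mu,\qquad \hat R_n(t)=\hat U_n(t)-t^+/\bar X_n,$$
then
$$\|\hat U_n-U\|_*=|1/\bar X_n-1/\mu|+\|\hat R_n-R\|_\infty .$$

Convergence in distribution is understood as in van der Vaart and Wellner (1996), with a tight limit. It implies convergence in the sense used by Grübel and Pitts. All limits refer to $n\to\infty$ unless stated otherwise.

**THEOREM 2.1.** *Under* (2.1), $\|\hat U_n-U\|_{0,-1}\to0$ *almost surely. If also $EX^2<\infty$, then $\|\hat U_n-U\|_*\to0$ almost surely.*

The next theorem settles asymptotic normality in the weighted norm. We write $V=U\star U$.

**THEOREM 2.2.** *Under* (2.1) *the following are equivalent.*

(a) $E(X^+)^2<\infty$ *and* $E(X^-)^4<\infty$.

(b) $\sqrt n(\hat U_n-U)$ *converges in distribution in $D_{0,-1}$.*

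(c) $\sqrt n\|\hat U_n-U\|_{0,-1}$ *is bounded in probability.*

*The limit in* (b) *is a centered Gaussian process $Z$ with*
$$\operatorname{cov}(Z_s,Z_t)=\operatorname{cov}\big(V(s-X),V(t-X)\big).$$
*If $E(X^-)^4=\infty$, then there is no $t$ for which $\sqrt n(\hat U_n(t)-U(t))$ is bounded in probability.*

To remove the weight we need the following condition.

**(S)** Either $F$ is arithmetic, that is, concentrated on $d\mathbb Z$ for some $d>0$, or
$$\liminf_{|\theta|\to\infty}|\theta|^p\,|1-\varphi(\theta)|>0\quad\text{for some }p<1/3. \tag{2.2}$$

Cramér's condition implies (2.2) with $p=0$, so (S) holds whenever $F$ has an absolutely continuous component. It also holds for many discrete nonarithmetic laws, and it cannot simply be omitted; see subsection 4.1.

**THEOREM 2.3.** *Under* (2.1) *and* (S) *the following are equivalent.*

(a) $EX^4<\infty$.

(b) $\sqrt n(\hat U_n-U)$ *converges in distribution in $D_*$.*

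(c) $\sqrt n\|\hat U_n-U\|_*$ *is bounded in probability.*

*The limit in* (b) *is the process $Z$ of Theorem* 2.2.

For confidence regions, let $P_n^*$ be the empirical law of $n$ independent draws from $\hat P_n$. Let $U_n^*$ be its renewal function, again set to zero if the mean is not positive. For a given norm, let $\hat q_n(\alpha)$ be the $\alpha$-quantile of the conditional law of $\sqrt n\|U_n^*-\hat U_n\|$ given the data.

**THEOREM 2.4.** *Assume* (2.1), *let $X$ be nondegenerate and let $0<\alpha<1$. Suppose that either*

(i) $\|\cdot\|=\|\cdot\|_{0,-1}$ *and* $E(X^+)^2+E(X^-)^4<\infty$, *or*

(ii) $\|\cdot\|=\|\cdot\|_*$, $EX^4<\infty$ *and* (S) *holds.*

*Then*
$$\mathbb P\big(\sqrt n\|\hat U_n-U\|\le\hat q_n(\alpha)\big)\to\alpha .$$

In case (ii), with asymptotic probability at least $\alpha$,
$$\big|(\hat U_n(t)-\hat U_n(s))-(U(t)-U(s))\big|\le n^{-1/2}\hat q_n(\alpha)\max(2,t-s)\quad\text{for all }s<t .$$
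The corresponding bound from the weighted norm has the factor $2+s^++t^+$ in place of $\max(2,t-s)$.

## 3. Proofs

Subsection 3.1 collects identities and bounds for renewal functions, and subsection 3.2 treats their continuous dependence on the step distribution. Subsection 3.3 contains the only direct use of (S). In subsection 3.4 we construct Donsker classes, which subsection 3.5 uses to linearize the renewal functional. Subsection 3.6 shows that the fourth moment of $X^-$ is necessary. The theorems are proved in subsection 3.7.

We identify nondecreasing functions with their measures, and write $g\star H(t)=\int g(t-y)H(dy)$ and $Qf=\int f\,dQ$. Further, $I_j=[j,j+1)$ and $\|\cdot\|_2$ is the norm of $L^2(P)$. The closed subgroup of $\mathbb R$ generated by the support of $P$ is denoted by $\Gamma$; it is either $\mathbb R$ or some $d\mathbb Z$. Constants $C$ may depend on $P$ and may change from line to line.

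### 3.1. Renewal functions

Call a law $Q$ *admissible* if it satisfies (2.1). Its distribution function, mean and renewal function are $F_Q$, $\mu_Q$ and $U_Q$, and $R_Q(t)=U_Q(t)-t^+/\mu_Q$. The subscript is omitted for $Q=P$. By the elementary renewal theorem, $U_Q(t)/t\to1/\mu_Q$ as $t\to\infty$.

If $J$ is an interval of length at most 1, the strong Markov property gives
$$U_Q(J)\le U_Q(1)\,\mathbb P(\text{the walk with step law }Q\text{ visits }J). \tag{3.1}$$
Hence, with $\|g\|_\Sigma=\sum_{j\in\mathbb Z}\sup_{I_j}|g|$,
$$\|g\star U_Q\|_\infty\le U_Q(1)\|g\|_\Sigma. \tag{3.2}$$
Put $k_Q=1_{[0,\infty)}-F_Q$ and
$$h_Q(t)=\int_t^\infty(1-F_Q)\quad(t\ge0),\qquad h_Q(t)=\int_{-\infty}^tF_Q\quad(t<0).$$
Then $h_Q\ge0$ and $\int h_Q=Qx^2/2$.

**LEMMA 3.1.** *Let $Q$ be admissible.*

(i) $k_Q\star U_Q=1_{[0,\infty)}$ *and* $\mu_QR_Q=h_Q\star U_Q$.

(ii) [Daley (1980)] *If $Qx^2<\infty$, then $0\le R_Q\le Qx^2/\mu_Q^2$.*

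(iii) *If $Q(x^-)^3<\infty$, then $\sum_{j\ge0}U_Q(-j)<\infty$.*

(iv) $T^{-1}\int_0^TR_Q\to Qx^2/(2\mu_Q^2)$ *as $T\to\infty$, whether or not this limit is finite.*

PROOF. The first identity in (i) is the renewal equation. Integrate it over $(-\infty,t]$ and use $\int_{-\infty}^sk_Q=\mu_Q1_{[0,\infty)}(s)-h_Q(s)$ to obtain the second. Fubini's theorem applies because $\|h_Q1_{(-\infty,0)}\|_\Sigma<\infty$.

The upper bound in (ii) is Daley's Theorem 1, and the lower bound follows from (i).

In (iii), the minimum $M$ of the walk has $EM^2<\infty$ [Janson (1986), Theorem 1]. By (3.1) the sum is at most $U_Q(1)\sum_{i\ge0}(i+1)\mathbb P(M\le-i)$, which is finite.

For (iv), part (i) gives
$$\mu_Q\int_0^TR_Q=\int h_Q(z)\,U_Q[-z,T-z]\,dz.$$
The ratio $U_Q[-z,T-z]/T$ tends to $1/\mu_Q$, and is at most $2U_Q(1)$ for $T\ge1$. Apply dominated convergence if $\int h_Q<\infty$, and Fatou's lemma otherwise. □

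The following identity is Lemma 3.10 of Grübel and Pitts (1993), under different moment assumptions.

**LEMMA 3.2.** *Let $Q$ and $Q'$ have positive means and finite second moments, and let their negative parts have finite third moments. Then $W=U_Q\star U_{Q'}$ is finite and*
$$U_Q(t)-U_{Q'}(t)=\int W(t-x)\,(Q-Q')(dx).$$

PROOF. Split $W(t)=\int U_Q(t-y)U_{Q'}(dy)$ at $y=t$. The part $y>t$ is at most $U_{Q'}(1)\sum_{j\ge0}U_Q(-j)$. The part $y\le t$ is at most a multiple of $U_{Q'}(t)+\int_{-\infty}^tU_{Q'}$. Both are finite by Lemma 3.1. The two renewal equations give $W=U_{Q'}+W\star Q$ and $W=U_Q+W\star Q'$. Now subtract. □

### 3.2. Continuity

Put
$$\Delta(Q)=\|F_Q-F\|_\infty+|(Q-P)x^+|+|(Q-P)(x^-)^2|,$$
and, if $EX^2<\infty$, put $\Delta_2(Q)=\Delta(Q)+|(Q-P)x^2|$.

**PROPOSITION 3.3.** *Let $Q_n$ be admissible laws concentrated on $\Gamma$ with $\Delta(Q_n)\to0$. Write $U_n,R_n,\dots$ for $U_{Q_n},R_{Q_n},\dots$. Then:*

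(i) $\sup_{t\le T}|U_n(t)-U(t)|\to0$ *for every $T$;*

(ii) $\|g\star U_n-g\star U\|_\infty\to0$ *for every cadlag $g$ with $\|g\|_\Sigma<\infty$;*

(iii) $\|U_n-U\|_{0,-1}\to0$;

(iv) $\|R_n-R\|_\infty\to0$ *if also $EX^2<\infty$ and $\Delta_2(Q_n)\to0$.*

PROOF. The functions $x^+$ and $(x^-)^2$ are uniformly integrable with respect to the $Q_n$. In particular, $\mu_n\to\mu$ and $\|k_n-k\|_\Sigma\to0$.

(i) Since $\|F_n^{\star m}-F^{\star m}\|_\infty\le m\|F_n-F\|_\infty$, it is enough to control the tails of the renewal series uniformly in $n$. Every step satisfies $X\ge Y-Y'$, where
$$Y=(X\vee-L)\wedge L,\qquad Y'=(-X-L)^+ .$$
Given $\eta>0$, choose $L$ such that $EY\ge3\mu/4$, $EY'\le\mu/8$ and $EY'^2\le\eta$, under $P$ and under $Q_n$ for all large $n$.

If $m\ge4T/\mu$, then $S_m\le T$ implies $\sum_{i\le m}Y_i\le m\mu/2$ or $\sum_{i\le m}Y_i'\ge m\mu/4$. By Hoeffding's inequality, the first event has probability at most $\exp(-m\mu^2/(32L^2))$. For the second, apply Lemma 3.1(ii) at $t=0$ to the step $\mu/4-Y'$ and subtract the term $m=0$ of the series. This gives
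$$\sum_{m\ge1}\mathbb P\Big(\sum_{i\le m}Y_i'\ge m\mu/4\Big)\le\frac{\operatorname{var}Y'}{(\mu/8)^2}\le\frac{64\eta}{\mu^2}.$$
Since $\eta$ is arbitrary, (i) follows.

(ii) By (i), $U_n(1)$ is bounded. Let $s_n\in\Gamma$ tend to $\infty$ and put $\lambda_n=U_n(s_n+\cdot)$. By (3.1), these measures give uniformly bounded mass to unit intervals. Let $\lambda$ be the vague limit of a subsequence.

For continuous $\psi$ with compact support,
$$\psi\star\lambda_n=\psi(\cdot+s_n)+(\psi\star\lambda_n)\star Q_n .$$
The functions $\psi\star\lambda_n$ are uniformly bounded and equicontinuous, so in the limit $w=\psi\star\lambda$ satisfies $w=w\star P$. By the Choquet–Deny lemma, a bounded continuous solution of this equation has every point of $\Gamma$ as a period [see Feller (1971), Section XI.9]. Hence $\lambda=c\,m_\Gamma$, where $m_\Gamma$ is Lebesgue measure if $\Gamma=\mathbb R$, and $d$ times counting measure if $\Gamma=d\mathbb Z$.

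By Lemma 3.1(i), $\int k_n(-y)\lambda_n(dy)=1$ for large $n$. We can pass to the limit here, because $\|k_n-k\|_\Sigma\to0$, $\|k\|_\Sigma<\infty$, and the restriction of $k$ to $\Gamma$ is continuous $m_\Gamma$-almost everywhere. We obtain $1=c\int k\,dm_\Gamma=c\mu$. Thus $\lambda_n\to m_\Gamma/\mu$ vaguely.

The same argument applies along subsequences and to the constant sequence $P$. It follows that $(U_n-U)(t_n,t_n+x]\to0$ whenever $x>0$ and $t_n\to\infty$. In the arithmetic case this is a sum over boundedly many atoms. Together with (i), this yields
$$\sup_t|(U_n-U)(t,t+x]|\to0\quad\text{for every }x>0. \tag{3.3}$$
This is (ii) for indicators of bounded intervals $[a,b)$. Their linear combinations approximate $g$ in $\|\cdot\|_\Sigma$, and (3.2) completes the argument.

(iii) For $t>0$, telescope from $t-\lceil t\rceil$ to $t$ and use (i) and (3.3).

(iv) We have $\|h_n-h\|_\infty\le\|k_n-k\|_\Sigma\to0$. Each $h_n$ is monotone on both half-lines, so uniform integrability of $x^2$ improves this to $\|h_n-h\|_\Sigma\to0$. Finally,
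$$\mu_nR_n-\mu R=(h_n-h)\star U_n+(h\star U_n-h\star U),$$
which tends to zero uniformly by (3.2) and (ii). □

### 3.3. Increments of the remainder

Put $\kappa_s(x)=R(s-x)-R(s)$. Estimates of the following kind are classical [Stone (1965), Carlsson (1983)]. We prove the version that we need.

**LEMMA 3.4.** *If $EX^4<\infty$ and* (S) *holds, then there is a $\gamma>1$ such that*
$$|\kappa_s(x)|\le C(1+x^2)(1+|s|)^{-\gamma}\quad\text{for all }s\in\mathbb R,\ x\in\Gamma .$$

PROOF. Assume first (2.2), where we may take $p>0$. Then $\varphi(\theta)\ne1$ for $\theta\neq0$. Write $\tilde g(\theta)=\int e^{i\theta x}g(x)\,dx$. We have $1-\varphi(\theta)=-i\theta\tilde k(\theta)$, $\tilde k(0)=\mu$ and $\tilde k\in C^3$. Therefore
$$\chi(\theta):=\frac1{1-\varphi(\theta)}+\frac1{i\mu\theta}=\frac{\mu-\tilde k(\theta)}{-i\mu\theta\,\tilde k(\theta)}$$
extends to a $C^2$ function on $\mathbb R$. By (2.2), $\chi$, $\chi'$ and $\chi''$ are bounded by $C(1+|\theta|)^{3p}$.

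Let $N$ be the signed measure $U(dy)-\mu^{-1}1_{[0,\infty)}(y)\,dy$. For smooth $\psi$ with compact support we claim that
$$\psi\star N(t)=\frac1{2\pi}\int e^{-it\theta}\tilde\psi(\theta)\chi(\theta)\,d\theta. \tag{3.4}$$
Both sides are bounded, vanish at $-\infty$, and solve
$$w(t)-w\star P(t)=\psi(t)-\mu^{-1}\int\psi(t-y)k(y)\,dy .$$
For the right-hand side this follows from $(1-\varphi)\chi=1-\tilde k/\mu$. The difference $w_0$ of the two sides thus satisfies $w_0(t)=Ew_0(t-S_m)$ for all $m$. Since $S_m\to\infty$ almost surely, $w_0=0$.

Let $0<u\le1$ and $0<\varepsilon\le1$. Fix a smooth probability density $\omega$ supported by $[-1,1]$. Let $\psi_+$ and $\psi_-$ be the convolutions of $\varepsilon^{-1}\omega(\cdot/\varepsilon)$ with the indicators of $[-\varepsilon,u+\varepsilon]$ and $[\varepsilon,u-\varepsilon]$ respectively; the latter interval may be empty. Then $\psi_-\le1_{[0,u)}\le\psi_+$ and $\int(\psi_+-\psi_-)\le4\varepsilon$. The transforms $\tilde\psi_\pm$ and their first two derivatives are bounded by $C(1+|\theta|)^{-1}(1+\varepsilon|\theta|)^{-2}$. Two integrations by parts in (3.4) give
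$$|\psi_\pm\star N(t)|\le Ct^{-2}\varepsilon^{-3p}.$$
Since $U$ is a positive measure and $R(t)-R(t-u)=1_{[0,u)}\star N(t)$,
$$|R(t)-R(t-u)|\le C\varepsilon+Ct^{-2}\varepsilon^{-3p}.$$
For $|t|\ge1$ take $\varepsilon=|t|^{-\gamma}$ with $\gamma=2/(1+3p)\in(1,2)$. As $R$ is bounded, we obtain for all $t$
$$|R(t)-R(t-u)|\le C(1+|t|)^{-\gamma}. \tag{3.5}$$

In the arithmetic case we may rescale so that $\Gamma=\mathbb Z$. The periodic function
$$\frac1{1-\varphi(\theta)}-\frac1{\mu(1-e^{i\theta})}$$
is $C^2$, by the calculation for $\chi$ applied to $P$ and to the unit mass at 1. Its Fourier coefficients and the sequence $U\{j\}-\mu^{-1}1_{\{j\ge0\}}$ are both bounded and vanish at $-\infty$. Both solve $w-w\star P=1_{\{0\}}-k/\mu$ on $\mathbb Z$, so they coincide as before. The sequence is therefore $O(j^{-2})$, which gives (3.5) with $u=1$ and $\gamma=2$.

If $|x|\le|s|/2$, add at most $1+|x|$ increments of the form (3.5). If $|x|>|s|/2$, use the boundedness of $R$ and $1\le C(1+x^2)(1+|s|)^{-2}$. □

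### 3.4. Empirical processes

Let $\mathbb G_n=\sqrt n(\hat P_n-P)$. We use the following results from van der Vaart and Wellner (1996), Section 2.1.2 and Theorems 2.5.6 and 2.14.2. Let $\mathscr F$ be a class with an envelope $K\in L^2(P)$. It is Donsker if and only if it is totally bounded in $L^2(P)$ and $\mathbb G_n$ is asymptotically equicontinuous on it. Let $N_{[\,]}(\varepsilon)$ be its $L^2(P)$ bracketing number. If
$$J=\int_0^{\|K\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon<\infty,$$
then $\mathscr F$ is Donsker, and $E^*\sup_{\mathscr F}|\mathbb G_nf|$ is at most a universal multiple of $J$.

Building Donsker classes from countably many pieces is an idea found in Giné and Zinn (1986) and van der Vaart (1996). We need the following form of it.

**LEMMA 3.5.** *For each $j$ in a countable set, let $\{g_{j,s}:s\in T_j\}$ be a jointly measurable family of functions on $\Gamma$, indexed by an interval. Suppose that it is the difference of two families that are pointwise monotone in $s$ and bounded in modulus by $B_j\in L^2(P)$. Let $K_j$ be an envelope of the family, with $\sum_jK_j$ finite everywhere. Put $a_j=\|K_j\|_2$ and $b_j=\|B_j\|_2$, and assume that*
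$$\sum_{j:\,a_j>0}a_j\sqrt{\log(e+b_j/a_j)}<\infty. \tag{3.6}$$
*Then, for every $A<\infty$, the functions*
$$\sum_j\int g_{j,s}\,\lambda_j(ds),$$
*where the $\lambda_j$ are signed measures of total variation at most $A$, form a Donsker class with envelope $A\sum_jK_j\in L^2(P)$.*

PROOF. A monotone family $m_s$ bounded by $B_j$ satisfies
$$\|m_s-m_r\|_2^2\le2\,|P(B_jm_s)-P(B_jm_r)| .$$
Cut the range of the monotone function $s\mapsto P(B_jm_s)$ into pieces of length $\varepsilon^2/2$. This partitions $T_j$ into at most $1+4b_j^2/\varepsilon^2$ intervals. On each, the pointwise infimum and supremum of $m_s$ form an $\varepsilon$-bracket. Consequently the $j$th family has $N_{[\,]}(\varepsilon)\le(1+16b_j^2/\varepsilon^2)^2$. It is Donsker, and $E^*\sup_s|\mathbb G_ng_{j,s}|$ is at most a universal multiple of the $j$th term in (3.6).

By Fubini's theorem, $\mathbb G_n$ commutes with the sum and the integrals. Let $\eta>0$. By (3.6), we can discard all but finitely many $j$ so that, uniformly over the class, $f$ changes by at most $\eta$ in $L^2(P)$ and $\mathbb G_nf$ changes by at most $\eta$, outside an event of outer probability at most $\eta$.

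For each remaining $j$, partition $T_j$ as above and replace $g_{j,s}$ on each piece by one representative. If $\varepsilon$ is small and $n$ is large, asymptotic equicontinuity for these finitely many families gives the same bounds for this second change.

The modified functions lie in a bounded subset of a finite-dimensional subspace of $L^2(P)$, which is Donsker. As $\eta$ is arbitrary, total boundedness and asymptotic equicontinuity follow. □

We apply the lemma to four types of families.

**(A)** The functions $x^+\wedge s$, $s\ge0$. They increase with $s$ and have envelope $x^+$.

**(B)** The functions
$$q_s(x)=\tfrac12((s-x)^+)^2-\tfrac12(s^+)^2+xs^+,\qquad s\in\mathbb R .$$
For $s\ge0$ we have $q_s(x)=\frac12[x^2-((x-s)^+)^2]$. Thus $q_s(x)$ increases with $s$, from $0$ to $x^2/2$.

**(C)** For $j\in\mathbb Z$ and given weights $w_j$, the functions $w_j1_{I_j}(x)1_{\{x\le s\}}$, $s\in[j,j+1]$. Here $a_j=b_j=w_jP(I_j)^{1/2}$. By the Cauchy–Schwarz inequality, (3.6) holds if
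$$\sum_jw_j^2(1+|j|)^2P(I_j)<\infty. \tag{3.7}$$
Suppose that $b$ is left continuous, and that its modulus and its variation on each $[j,j+1]$ are at most $Cw_j$. Then
$$b(x)=b(j+1)-\int_{I_j}1_{\{x\le s\}}\,b(ds),\qquad x\in I_j .$$
So $b$ is of the form in Lemma 3.5, with $A=2C$. We say that such a function is *of type* (C).

**(D)** Under the assumptions of Lemma 3.4, for $j\in\mathbb Z$, the functions $\kappa_s$, $s\in I_j$. The function $R$ is bounded, and is the difference of two nondecreasing functions with bounded increments over unit intervals. Hence $B_j$ can be taken to be a constant independent of $j$. By Lemma 3.4 we may take $K_j(x)=C(1+x^2)(1+|j|)^{-\gamma}$, and (3.6) holds because $\gamma>1$.

### 3.5. Linearization of the renewal functional

Let $\mathscr Q$ consist of $P$ and of all finitely supported laws on $\Gamma$ with positive mean. For $Q\in\mathscr Q$ put
$$V_Q=U\star U_Q,\qquad v_{Q,t}(x)=V_Q(t-x)-V_Q(t).$$
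We treat the two norms together.

*Case I.* Assume $E(X^+)^2+E(X^-)^4<\infty$. Let $\mathbb T=\mathbb R$ and
$$\Psi_t(Q)=U_Q(t)/\rho(t),\qquad f_{Q,t}=v_{Q,t}/\rho(t).$$

*Case II.* Assume $EX^4<\infty$ and (S). Let $\mathbb T=\mathbb R\cup\{\partial\}$, where $\partial$ is an extra index for the slope, and put
$$\Psi_t(Q)=R_Q(t),\qquad f_{Q,t}(x)=v_{Q,t}(x)+\frac{xt^+}{\mu\mu_Q},$$
$$\Psi_\partial(Q)=\frac1{\mu_Q},\qquad f_{Q,\partial}(x)=-\frac{x}{\mu\mu_Q}.$$

In both cases Lemma 3.2 gives the exact identity
$$\Psi_\tau(Q)-\Psi_\tau(P)=(Q-P)f_{Q,\tau},\qquad\tau\in\mathbb T,\ Q\in\mathscr Q. \tag{3.8}$$

**PROPOSITION 3.6.** *In either case there exist $\Delta_0>0$ and a Donsker class $\mathscr F$ on $\Gamma$, with a finite square integrable envelope, such that:*

(i) $f_{Q,\tau}\in\mathscr F$ *for all $\tau\in\mathbb T$ and all $Q\in\mathscr Q$ with $\Delta_2(Q)<\Delta_0$;*

(ii) $\sup_{\tau\in\mathbb T}\|f_{Q,\tau}-f_{P,\tau}\|_2\to0$ *as $\Delta_2(Q)\to0$, $Q\in\mathscr Q$.*

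PROOF. By Lemma 3.1(ii) and Proposition 3.3(i), we can choose $\Delta_0$ so that $1/\mu_Q$, $U_Q(1)$ and $\|R_Q\|_\infty$ are bounded for $\Delta_2(Q)<\Delta_0$. In particular, $U_Q\le C\rho$. From $U(t)=t^+/\mu+R(t)$ we get
$$V_Q(s)=\frac1\mu\int_{-\infty}^sU_Q(u)\,du+H_Q(s),\qquad H_Q:=R\star U_Q. \tag{3.9}$$

*Proof of* (i) *in Case I.* Since $R$ is bounded and equals $U$ on $(-\infty,0)$, Lemma 3.1(iii) gives
$$0\le H_Q(s)\le CU_Q(s)+U_Q(1)\sum_{j\ge0}U(-j)\le C\rho(s).$$
Next, $V_Q(s,s+1]$ is the $U_Q\otimes U$-measure of $\{(y,z):s<y+z\le s+1\}$. On this set $y\le s+1$ or $z\le0$. By (3.1),
$$V_Q(s,s+1]\le U(1)U_Q(s+1)+U_Q(1)U(0)\le C\rho(s).$$
Thus (3.9) exhibits $H_Q$ as a difference of monotone functions, and its variation on $[s,s+1]$ is at most $C\rho(s)$.

Considering $x\ge0$ and $x<0$ separately in (3.9), we find
$$v_{Q,t}(x)=-\frac1\mu\int_{(-\infty,t]}\big(x^+\wedge(t-y)\big)\,U_Q(dy)+\frac{q_t(x)1_{\{x<0\}}}{\mu\mu_Q}+b_{Q,t}(x),$$
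where
$$b_{Q,t}(x)=\frac{t^+x^-}{\mu\mu_Q}+\frac1\mu\int_t^{t+x^-}R_Q(u)\,du+H_Q(t-x)-H_Q(t).$$
Divide by $\rho(t)$ and consider the three terms in turn.

The first term is a mixture of the family (A), with total mass $U_Q(t)/(\mu\rho(t))\le C$. The envelope $x^+$ is square integrable.

The second is a bounded multiple of a member of (B), restricted to $x<0$. The envelope $(x^-)^2/2$ is square integrable.

Since $\rho(t-x)\le\rho(t)(1+x^-)$, the third is of type (C) with $w_j=1+j^-$, uniformly in $Q$ and $t$. For these weights, (3.7) is exactly the assumption of Case I.

Lemma 3.5 now provides $\mathscr F$.

*Proof of* (i) *in Case II.* Here (3.9) gives
$$f_{Q,t}(x)=\frac{q_t(x)}{\mu\mu_Q}+\frac1\mu\int_t^{t-x}R_Q(u)\,du+\int\kappa_{t-y}(x)\,U_Q(dy). \tag{3.10}$$
The first term is a bounded multiple of a member of (B). The second term and $f_{Q,\partial}$ vanish at $x=0$ and have bounded Lipschitz constants. They are therefore of type (C) with $w_j=1+|j|$, and (3.7) holds because $EX^4<\infty$. The third term is a sum of mixtures of the families (D), each with mass at most $U_Q(1)$. Lemma 3.5 applies again.

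*Proof of* (ii). The envelope of $\mathscr F$ is square integrable. By dominated convergence, it suffices to show that $\sup_\tau|f_{Q,\tau}(x)-f_{P,\tau}(x)|\to0$ for each fixed $x\in\Gamma$.

In Case II this is clear for $\tau=\partial$ and for the first term of (3.10). For the second term use Proposition 3.3(iv). For the third use Proposition 3.3(ii) with $g(s)=\kappa_s(x)$, which has $\|g\|_\Sigma<\infty$ by Lemma 3.4.

In Case I put $D=U_Q-U$, so that
$$v_{Q,t}(x)-v_{P,t}(x)=\int\big[D(t-x-y)-D(t-y)\big]\,U(dy).$$
Let $L>0$. The range $y\le t+L$ contributes at most
$$C(1+L)\rho(t)\sup_s|D(s-x)-D(s)| .$$
By Fubini's theorem and (3.1), the range $y>t+L$ contributes at most
$$(1+|x|)\,U(1)\,(U_Q+U)(|x|-L).$$
Divide by $\rho(t)$ and let $\Delta_2(Q)\to0$, using (3.3) and Proposition 3.3(i). Then let $L\to\infty$. □

### 3.6. Perturbing the sample

The next proof combines a monotone coupling with a change of measure of the kind used in Le Cam's two-point method. We move about $\sqrt n$ observations into the left tail. This changes the law of the sample only moderately, but it changes the estimate by a large multiple of $n^{-1/2}$.

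**PROPOSITION 3.7.** *Assume* (2.1) *and $E(X^-)^4=\infty$. Then, for every $t$, the sequence $T_n=\sqrt n(\hat U_n(t)-U(t))$ is not bounded in probability.*

PROOF. Choose $y_0>3|t|$ such that $U(y/4,y/3]\ge y/(13\mu)$ for all $y\ge y_0$. For large $L$ put
$$\beta(x)=x^21_{[-L,-y_0]}(x),\qquad\sigma=\|\beta\|_2,\qquad r=P[0,\infty)>0 .$$
Note that $\sigma\to\infty$ as $L\to\infty$.

Replace each nonnegative $X_i$, independently and with probability $\varepsilon_n=P\beta/(r\sigma\sqrt n)$, by a draw from the law $\beta\,dP/P\beta$. The resulting variables $X_1',\dots,X_n'$ are independent. Their common law $P_n$ has $P$-density $1+\zeta/\sqrt n$, where
$$\zeta=\sigma^{-1}\big(\beta-r^{-1}(P\beta)1_{[0,\infty)}\big),\qquad P\zeta=0,\qquad P\zeta^2\le c:=1+1/r .$$
By the Cauchy–Schwarz inequality, every Borel set $A\subset\mathbb R^n$ satisfies
$$P_n^{\otimes n}(A)\le e^{c/2}\,P^{\otimes n}(A)^{1/2}. \tag{3.11}$$

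Define $\hat U_n'$ and $T_n'$ from the new sample, and suppose that $T_n$ is bounded in probability. By (3.11) there is a $K$, *not depending on $L$*, such that for all large $n$
$$\mathbb P(|T_n|>K)+\mathbb P(|T_n'|>K)\le1/2. \tag{3.12}$$

Fix $L$. The laws of large numbers give $\Delta(\hat P_n)\to0$ in probability, and (3.11) transfers this to the new sample. By Proposition 3.3(i), with probability tending to 1 both sample means are positive, and both $\hat U_n$ and $\hat U_n'$ give mass at least $y/(14\mu)$ to $(y/4,y/3]$ for all $y\in[y_0,L]$. Since $(y/2,2y/3]\subset(t,t+y]$, the convolution $W=\hat U_n\star\hat U_n'$ then satisfies
$$W(t,t+y]\ge y^2/(196\mu^2),\qquad y_0\le y\le L. \tag{3.13}$$

Let $\sum'$ denote summation over the replaced indices. For these $X_i\ge0$, so Lemma 3.2 and (3.13) give
$$T_n'-T_n=n^{-1/2}{\sum}'\big[W(t-X_i')-W(t-X_i)\big]\ge\frac{1}{196\mu^2}\,n^{-1/2}{\sum}'X_i'^2 .$$
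The variable $n^{-1/2}\sum'X_i'^2$ has mean $\sigma$ and variance at most $\varepsilon_nL^4\to0$. Hence $T_n'-T_n\ge\sigma/(200\mu^2)$ with probability tending to 1. Together with (3.12), this forces $\sigma\le400K\mu^2$, which is false for large $L$. □

### 3.7. Proofs of the theorems

PROOF OF THEOREM 2.1. By the Glivenko–Cantelli theorem and the strong law, $\Delta(\hat P_n)\to0$ almost surely. If $EX^2<\infty$, the same holds for $\Delta_2$. Apply parts (iii) and (iv) of Proposition 3.3. □

PROOF OF THEOREMS 2.2 AND 2.3. *(a) implies (b).* We are in Case I or Case II. Since $\Delta_2(\hat P_n)\to0$ almost surely, (3.8) and Proposition 3.6 show that, with probability tending to 1,
$$\sqrt n\big(\Psi_\tau(\hat P_n)-\Psi_\tau(P)\big)=\mathbb G_nf_{\hat P_n,\tau}\quad\text{and}\quad f_{\hat P_n,\tau}\in\mathscr F\quad\text{for all }\tau .$$
Asymptotic equicontinuity on $\mathscr F$ and Proposition 3.6(ii) give
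$$\sup_{\tau\in\mathbb T}\Big|\sqrt n\big(\Psi_\tau(\hat P_n)-\Psi_\tau(P)\big)-\mathbb G_nf_{P,\tau}\Big|\to0\quad\text{in probability}. \tag{3.14}$$
As $\mathscr F$ is Donsker, $(\mathbb G_nf_{P,\tau})_\tau$ converges in $\ell^\infty(\mathbb T)$ to a tight centered Gaussian process.

The maps $f\mapsto f/\rho$ and $f\mapsto(b,a)$ identify $D_{0,-1}$ and $D_*$, respectively, with closed subspaces of $\ell^\infty(\mathbb T)$. So (b) follows. In both cases $\sqrt n(\hat U_n(t)-U(t))=\mathbb G_nV(t-\cdot)+o_{\mathbb P}(1)$, which identifies the covariance.

That (b) implies (c) is immediate.

*(c) implies (a).* We use the following classical fact: if the centered sample means of an integrable variable $Y$ are $O_{\mathbb P}(n^{-1/2})$, then $EY^2<\infty$. Indeed, tightness makes $n(1-|\varphi_Y(\theta/\sqrt n)|^2)$ bounded for some $\theta>0$, and Fatou's lemma applies to the symmetrized variable.

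On $\{\bar X_n>0\}$, either norm of $\hat U_n-U$ is at least $|1/\bar X_n-1/\mu|$. Hence $\bar X_n-\mu=O_{\mathbb P}(n^{-1/2})$, and $EX^2<\infty$. Proposition 3.7 supplies the remaining assertions of Theorem 2.2.

For Theorem 2.3, Lemma 3.1(iv) gives
$$\Big|\frac{\hat P_nx^2}{\bar X_n^2}-\frac{EX^2}{\mu^2}\Big|\le2\|\hat R_n-R\|_\infty=O_{\mathbb P}(n^{-1/2}).$$
It follows that $\hat P_nx^2-EX^2=O_{\mathbb P}(n^{-1/2})$, and therefore $EX^4<\infty$. □

PROOF OF THEOREM 2.4. Let $\mathbb G_n^*=\sqrt n(P_n^*-\hat P_n)$. We use the theorem of Giné and Zinn (1990), in the form of van der Vaart and Wellner (1996), Theorem 3.6.1. For a Donsker class with a finite envelope, $\mathbb G_n^*$ converges conditionally, in outer probability, to the same limit as $\mathbb G_n$, and it is asymptotically measurable. In particular, it is asymptotically equicontinuous on $\mathscr F$ under the joint law of sample and resample.

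Under this joint law, $\Delta_2(P_n^*)\to0$ in probability. For the distribution functions this follows from the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally. For the moments it follows from
$$E|P_n^*g-\hat P_ng|\le L/\sqrt n+2P\big(|g|1_{\{|g|>L\}}\big),\qquad L>0 .$$
Apply (3.8) with $Q=P_n^*$, and note that $\sqrt n(P_n^*-P)=\mathbb G_n^*+\mathbb G_n$. Arguing as for (3.14), and then subtracting the expansion (3.14), we get
$$\sup_{\tau\in\mathbb T}\Big|\sqrt n\big(\Psi_\tau(P_n^*)-\Psi_\tau(\hat P_n)\big)-\mathbb G_n^*f_{P,\tau}\Big|\to0\quad\text{in probability}.$$
Hence the conditional law of $\sqrt n\|U_n^*-\hat U_n\|$ converges weakly, in probability, to the law of $\|Z\|$.

Let $H$ be the distribution function of $\|Z\|$. We show that it is continuous by the argument of Grübel and Pitts. By Tsirelson (1975), $H$ is continuous except possibly at the left endpoint of its support. This endpoint is 0, because a tight centered Gaussian law charges every ball about the origin. There is no atom at 0, because $\lim_{t\to\infty}Z_t/t$ is normal with variance $\operatorname{var}(X)/\mu^4>0$.

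The conditional distribution functions therefore converge uniformly to $H$ in probability, so $H(\hat q_n(\alpha))\to\alpha$ in probability. With $\xi_n=\sqrt n\|\hat U_n-U\|$, the variable $H(\xi_n)$ is asymptotically uniform on $(0,1)$. The theorem now follows from
$$\{H(\xi_n)<H(\hat q_n(\alpha))\}\subset\{\xi_n\le\hat q_n(\alpha)\}\subset\{H(\xi_n)\le H(\hat q_n(\alpha))\}.\qquad\square$$

## 4. Comments

### 4.1. The role of condition (S)

Theorem 2.3 is false without (S), even for bounded lifetimes. Let $P\{1\}=P\{\sqrt2\}=1/2$, and let $\hat p$ be the observed frequency of the value 1. The jump of $\hat U_n$ at $a+b\sqrt2$ is $\binom{a+b}{a}\hat p^{\,a}(1-\hat p)^b$.

If $0<\hat p<1$, the jumps of $\hat U_n-U$ tend to zero at infinity. The functions with this property form a closed subspace of $D_*$, so a limit in distribution would lie in that subspace. By the delta method, however, the jumps of the limit would be
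$$\xi\,(a-b)\binom{a+b}{a}2^{-a-b},$$
with a single standard normal variable $\xi$. Along $a=m^2+m$, $b=m^2-m$ these tend to $2\xi/(e\sqrt\pi)$, which is almost surely nonzero.

On the other hand, (2.2) holds if $P$ has atoms at eight points $x_0,\dots,x_7$ in Lebesgue-almost any position. Let $m$ be the integer nearest to $\theta x_0/2\pi$. Then
$$\operatorname{Re}(1-\varphi(\theta))\ge c\max_{1\le i\le7}\operatorname{dist}(mx_i/x_0,\mathbb Z)^2$$
for some $c>0$. By the Borel–Cantelli lemma, for almost all positions and every $p>2/7$, this maximum exceeds $|m|^{-p}$ once $|m|$ is large.

We do not claim that the exponent $1/3$ in (2.2) is optimal.

### 4.2. Other estimators

The need for four moments on the left is not a defect of $\hat U_n$. Let $E(X^-)^4=\infty$, and take $P_n$ as in the proof of Proposition 3.7, with distribution function $F_n$. Then $F_n\ge F$, and telescoping the renewal series gives
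$$U_{P_n}(t)-U(t)=(F_n-F)\star(U\star U_{P_n})(t),$$
with all terms nonnegative. By Proposition 3.3(i), the bound (3.13) holds for $U\star U_{P_n}$ when $n$ is large. Hence
$$U_{P_n}(t)-U(t)\ge\frac{\sigma}{196\mu^2\sqrt n}.$$
Here $\sigma$ can be made arbitrarily large, while the constant in (3.11) stays fixed. So no estimator of $U(t)$ has error $O_{\mathbb P}(n^{-1/2})$ uniformly over the admissible laws within $\chi^2$-distance $c/n$ of $P$.

### 4.3. Earlier work

The closest results are Theorems 2.1–2.3 of Grübel and Pitts (1993). From that paper we have taken the space $D_{0,-1}$, the identity in Lemma 3.2, the use of Daley's bound and the form of the bootstrap regions. Their proof differentiates the renewal functional with respect to a polynomially weighted supremum norm on distribution functions. Convergence of the empirical process in that norm is what requires more than four moments in both tails. We know of no earlier necessary and sufficient condition for their whole-line theorem.

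Frees (1986) studied an estimator based on $U$-statistics, at a fixed time and on bounded intervals. Harel, O'Cinneide and Schneider (1995) studied weak convergence of the sample renewal function for lifetimes, in the Skorohod topology. Markovich and Krieger (2006) considered a histogram-type estimator. Bebbington, Davydov and Zitikis (2007) estimated large-time approximations of $U$ when the variance is infinite.

Two of our tools are variants of known results. Statement (3.3) is a uniform Blackwell theorem. For such theorems see Wang and Woodroofe (1996), Borovkov and Foss (2000) and Tsirelson (2012); our proof adapts the selection argument in Feller (1971), Chapter XI. Conditions of the form (2.2) are used for remainder estimates in Carlsson (1983) and are studied further by Boyer (2015).

### 4.4. Summary

For steps with a finite positive mean and a finite renewal function, the weighted central limit theorem is governed by the functions $x^+$ and $(x^-)^2$. Under (S), the unweighted one is governed by $x^2$. In each case, square integrability of these functions is necessary and sufficient. We have not treated steps with infinite mean, nor determined exactly which nonarithmetic laws admit the unweighted theorem.
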